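\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{rmk}{Remark}
\newdefinition{example}{Example}
\newdefinition{definition}{Definition}
\newdefinition{property}{Property}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Limits of $C$-eigenvalue intervals computed from the moduli of the entries of a piezoelectric-type tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Li bounded the largest $C$-eigenvalue $\lambda^*$ of an $n$-dimensional piezoelectric-type tensor by two numbers $\rho_{\min}\le\rho$. We find in closed form the best bound that depends only on the absolute slice sums. In the worst case it exceeds $\lambda^*$ by the factor $(\sqrt3/2+o(1))n^{3/2}$, and so does $\rho_{\min}$; for $\rho$ the constant is $2/3^{3/4}$. We then allow any bound that depends only on the moduli of the entries, applied after the tensor has been expanded in the best possible system of $N$ vectors. For fixed $\varepsilon>0$ and $2n\le N\le(1-\varepsilon)n(n+1)/2$, the best worst-case factor has order $n/\sqrt{\log(N/n)}$. For $N\ge n(n+3)/2$ it has order $\sqrt n$. Three examples illustrate the results.
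\end{abstract}

\end{frontmatter}

\section{Introduction}

Piezoelectric-type tensors and their $C$-eigenvalues were defined by Chen, J\'akli and Qi \cite{Ch}. In dimension three, the largest $C$-eigenvalue measures the strongest polarization that a unit uniaxial stress can produce in a crystal.

\begin{definition}\cite{Ch}
A tensor $\A=(a_{ijk})\in\R^{n\times n\times n}$ is of piezoelectric type if $a_{ijk}=a_{ikj}$ for all $i,j,k$. A real number $\lambda$ is a $C$-eigenvalue of $\A$ if
\[ \A yy=\lambda x,\qquad x\A y=\lambda y \]
for some unit vectors $x,y\in\R^n$. Here $(\A yz)_i=\sum_{j,k}a_{ijk}y_jz_k$ and $(x\A y)_k=\sum_{i,j}a_{ijk}x_iy_j$.
\end{definition}

We write $x\A yz=x^T(\A yz)$, $A_i=(a_{ijk})_{j,k}$ and $|\A|=(|a_{ijk}|)$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the sum of the moduli of all entries by $\|\cdot\|_1$. Logarithms have base $2$.

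\begin{property}\cite[Theorem 2.3]{Ch}\label{P1}
The set of $C$-eigenvalues of $\A$ is nonempty and symmetric about $0$. Its largest element is
\[ \lambda^*(\A)=\max_{\|x\|=\|y\|=1}x\A yy=\max_{\|y\|=1}\|\A yy\|. \]
\end{property}

Since the matrix $\sum_ix_iA_i$ is symmetric, it follows that
\begin{equation}\label{basic}
|x\A yz|\le\lambda^*(\A)\|x\|\|y\|\|z\|,\qquad
\Big\|\sum_ix_iA_i\Big\|_F\le\sqrt n\,\lambda^*(\A)\|x\|.
\end{equation}

\begin{property}\cite[Theorem 5.1]{Ch}\label{P2}
Let $N_0=n(n+1)/2$. Write $\A yy=M\,\mathrm{vec}(yy^T)$ with $M\in\R^{n\times N_0}$, where $\mathrm{vec}(yy^T)$ lists the numbers $y_j^2$ and $\sqrt2y_jy_k$ $(j<k)$. Then $\lambda^*(\A)\le\mu^*:=\|M\|$.
\end{property}

Li and Li \cite{LL} located the $C$-eigenvalues by means of the \emph{slice sums}
\[ R_i^{(1)}=\sum_{l,k}|a_{ilk}|,\qquad R_j^{(3)}=\sum_{l,k}|a_{lkj}|. \]
Throughout, $r=\max_iR_i^{(1)}$ and $c=\max_jR_j^{(3)}$. For $S\subseteq\{1,\dots,n\}$, let $R_j^S$ be the sum of $|a_{lkj}|$ over the pairs with $l\in S$ or $k\in S$. Let $\rho_S$ be the maximum, over $i$ and $j$, of the larger root of
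\begin{equation}\label{quad}
z^2-R_j^Sz-R_i^{(1)}\big(R_j^{(3)}-R_j^S\big).
\end{equation}

\begin{property}\cite{LL}
Put $\rho=\sqrt{rc}$ and $\rho_{\min}=\min_S\rho_S$. Every $C$-eigenvalue of $\A$ lies in $[-\rho_{\min},\rho_{\min}]\subseteq[-\rho,\rho]$.
\end{property}

Further intervals built from sums of moduli were given in \cite{CCW,HLX,WCW,XL}. Intervals that use the signs of the entries were derived from symmetric matrices in \cite{LYL}, and a convex relaxation was studied in \cite{YL}. Related bounds for the spectral norm, in the tradition of Schur and of Hardy, Littlewood and P\'olya, appear in \cite{Ni}. We know of no earlier determination of how good an interval computed from slice sums or moduli can be.

In this paper we first find the best bound $\tau$ that can be computed from the slice sums. We show that $\rho_{\min}$ has asymptotically the same worst case as $\tau$, including the constant. Next, $C$-eigenvalues are orthogonally invariant \cite{Ch} but moduli are not, so one may hope to gain by changing coordinates before taking moduli. We allow any expansion in $N$ vectors, chosen optimally for the given tensor (Definition \ref{lift}). The smallest achievable worst-case ratio of bound to $\lambda^*$ is then as follows, for fixed $\varepsilon>0$ and $n\to\infty$.

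\begin{center}
\begin{tabular}{l|c|c}\hline
coordinates & from slice sums & from all moduli\\\hline
the given ones & $(\sqrt3/2+o(1))\,n^{3/2}$ & $\Theta(n)$\\
$2n\le N\le(1-\varepsilon)N_0$ & $\Theta_\varepsilon\big(n^{3/2}/\sqrt{\log(N/n)}\big)$ & $\Theta_\varepsilon\big(n/\sqrt{\log(N/n)}\big)$\\
$N\ge N_0+n$ & $\Theta(n)$ & $\Theta(\sqrt n)$\\\hline
\end{tabular}
\end{center}

Thus the exponent drops by $1/2$ at $N\sim n^2/2$, which is the number of vectors implicit in Property \ref{P2}.

Some ingredients are known. A random tensor with bounded centred entries has spectral norm $O(\sqrt n)$ (see, e.g., \cite{NDT}), which already gives the orders $n^{3/2}$ and $n$ in the first row. The estimate $\mu^*\le\sqrt n\,\lambda^*$ is a standard unfolding inequality \cite{WDFS}, and the lower bounds in the last row use the usual duality between the spectral and nuclear norms. The main contributions are the sharp constants and the middle row. The lower bound in that row combines Maurey's sampling argument \cite{Pi} with Warren's method for nonlinear approximation \cite{Wa}; sign patterns of low-rank tensors are counted for a related purpose in \cite{Ma}.

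\section{Main results}

In this section we find the best interval from slice sums, compute its worst case, and then treat changes of coordinates. By a \emph{bound} we mean a function that is at least $\lambda^*$ on every piezoelectric-type tensor.

Let $r_1\ge\dots\ge r_n$ be the numbers $R_i^{(1)}$ in decreasing order, and put
\[ t_i=\min\big\{r_i,\ \max\{c-r_1-\dots-r_{i-1},\,0\}\big\},\qquad
\tau(\A)=\Big(\sum_it_i^2\Big)^{1/2}. \]
Then $t_1+\dots+t_k=\min\{c,\,r_1+\dots+r_k\}$ for every $k$. In particular $\sum_it_i=c$, because $\sum_ir_i=\sum_jR_j^{(3)}\ge c$.

\begin{thm}\label{T1}
Let $\A$ be a piezoelectric-type tensor. Every $C$-eigenvalue of $\A$ lies in $[-\tau,\tau]$, and some nonnegative piezoelectric-type tensor with the same $2n$ slice sums has $\tau$ as a $C$-eigenvalue. Furthermore,
\begin{equation}\label{compare}
\min\{r,c\}\le\tau\le\rho_{\min}=\min\{\sqrt{rc},\,c\}.
\end{equation}
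\end{thm}

\begin{proof}
For a unit vector $y$ we have
\begin{equation}\label{rows}
|(\A yy)_i|\le R_i^{(1)},\qquad
\|\A yy\|_1\le\sum_{i,j,k}|a_{ijk}|\frac{y_j^2+y_k^2}2=\sum_jR_j^{(3)}y_j^2\le c.
\end{equation}
Let $z_1\ge\dots\ge z_n$ be the moduli of the entries of $\A yy$, and $z_{n+1}=0$. By (\ref{rows}), $z_1+\dots+z_k\le t_1+\dots+t_k$ for all $k$. Hence
\[ \sum_iz_i(t_i-z_i)=\sum_k(z_k-z_{k+1})\sum_{i\le k}(t_i-z_i)\ge0. \]
So $\|z\|^2\le\|z\|\tau$, and $\lambda^*\le\tau$.

Relabel the indices so that $R_i^{(1)}=r_i$ and $R_1^{(3)}=c$. Let $\sigma=\sum_{j\ge2}R_j^{(3)}=\sum_i(r_i-t_i)$. Define $\B$ by
\[ b_{i11}=t_i,\qquad b_{ijj}=(r_i-t_i)R_j^{(3)}/\sigma\quad(j\ge2), \]
with all other entries zero, and with $b_{ijj}=0$ for $j\ge2$ if $\sigma=0$. Then $\B$ has the slice sums of $\A$, and $\|\B e_1e_1\|=\tau$. Therefore $\lambda^*(\B)=\tau$.

For (\ref{compare}) we may assume $\A\ne0$. Put $z_0=\min\{\sqrt{rc},c\}$. Since $t_1=\min\{r,c\}$, we have $t_1^2\le\tau^2\le t_1c=z_0^2$. Now fix $S$, choose $i,j$ with $R_i^{(1)}=r$ and $R_j^{(3)}=c$, and let $\gamma=R_j^S/c\in[0,1]$. At $z_0$ the polynomial (\ref{quad}) takes the value
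\[ (1-\gamma)(z_0^2-rc)+\gamma(z_0^2-cz_0)\le0, \]
so $\rho_S\ge z_0$. The empty set gives $\rho_S=\sqrt{rc}$ and the full set gives $\rho_S=c$. Hence $\rho_{\min}=z_0$.
\end{proof}

\begin{rmk}\label{R1}
By Theorem \ref{T1}, $\tau$ is the smallest bound that depends only on the slice sums. The bound $\rho_{\min}$ is of this kind, and only two of its $2^n$ subsets are needed. Likewise, $\lambda^*(|\A|)$ is the smallest bound that depends only on the moduli of the entries: it is a bound, and any bound of that kind takes the same value on $\A$ and on $|\A|$.
\end{rmk}

By (\ref{basic}), both $r$ and $c$ are at most $n^{3/2}\lambda^*$. The next lemma will show that they cannot both be close to this value.

\begin{lem}\label{L1}
Suppose $\lambda^*(\A)\le1$. Let $x,v,w$ be unit vectors with $v\perp w$, and write $x\A vv=-\cos\alpha$ and $x\A ww=\cos\beta$ with $\alpha,\beta\in[0,\pi]$. Then
\[ \|\A vw\|^2\le\tfrac12\big(1+\cos(\alpha-\beta)\big). \]
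\end{lem}

\begin{proof}
Let $u>0$. Averaging the inequality $\|\A yy\|^2\le\|y\|^4$ over $y=v\pm\sqrt u\,w$ gives
\[ \|\A vv+u\A ww\|^2+4u\|\A vw\|^2\le(1+u)^2. \]
The first term is at least $(u\cos\beta-\cos\alpha)^2$. Hence
\[ 4\|\A vw\|^2\le u^{-1}\sin^2\alpha+u\sin^2\beta+2+2\cos\alpha\cos\beta. \]
The infimum of the right side over $u$ is $2+2\cos(\alpha-\beta)$.
\end{proof}

\begin{thm}\label{T2}
As $n\to\infty$, the suprema over nonzero $n$-dimensional piezoelectric-type tensors satisfy
\[ \sup\frac{\rho}{\lambda^*}\sim\frac{2}{3^{3/4}}\,n^{3/2},\qquad
\sup\frac{\rho_{\min}}{\lambda^*}\sim\sup\frac{\tau}{\lambda^*}\sim\frac{\sqrt3}{2}\,n^{3/2}. \]
For the suprema over nonnegative tensors, the same formulas hold with $n$ in place of $n^{3/2}$.
\end{thm}

\begin{proof}
Let $\nu=n^{3/2}$ in the general case and $\nu=n$ in the nonnegative case. Suppose $\lambda^*(\A)=1$. We claim that, for some $m\in[0,1]$,
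\begin{equation}\label{curve}
r\le\Big(\sqrt{1-m^2}+O(n^{-1/2})\Big)\nu,\qquad
c\le\Big(\sqrt{(1+m)/2}+O(n^{-1/2})\Big)\nu,
\end{equation}
with absolute implied constants.

Choose $i,j$ with $R_i^{(1)}=r$ and $R_j^{(3)}=c$, and write $a_{ijj}=-\cos\alpha$ with $\alpha\in[0,\pi]$. Let $H$ be $A_i$ with row and column $j$ deleted. Let $E$ be the $n\times(n-1)$ matrix $(a_{lkj})_{l,\,k\ne j}$, so that $Ew=\A e_jw$ for $w\in e_j^\perp$. By (\ref{basic}), every row and column of a slice of $\A$ has norm at most $1$. Thus
\[ r\le\|H\|_1+2\sqrt n,\qquad c\le\|E\|_1+\sqrt n. \]

In the general case, let $w_1,\dots,w_{n-1}\in e_j^\perp$ be orthonormal eigenvectors of $H$, with eigenvalues $\cos\beta_k$, $\beta_k\in[0,\pi]$. Let $\zeta$ be the mean of the complex numbers $e^{\mathrm i\beta_k}$, and put $m=|\zeta|$ and $h=\mathrm{Re}\,\zeta$. Then
\[ \|H-hI\|_F^2\le\sum_k|e^{\mathrm i\beta_k}-\zeta|^2=(n-1)(1-m^2). \]
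Lemma \ref{L1}, with $x=e_i$ and $v=e_j$, gives
\[ \|E\|_F^2=\sum_k\|Ew_k\|^2\le\sum_k\frac{1+\cos(\alpha-\beta_k)}2\le(n-1)\frac{1+m}2. \]
Since $\|H\|_1\le n\|H-hI\|_F+n$ and $\|E\|_1\le n\|E\|_F$, we obtain (\ref{curve}).

In the nonnegative case, let $w\in e_j^\perp$ have its other $n-1$ entries equal to $(n-1)^{-1/2}$. Write $w^THw=\cos\beta$ with $\beta\in[0,\pi/2]$, and put $m=\sin\beta$. Then $\|H\|_1=(n-1)\sqrt{1-m^2}$. Since $\cos\alpha\le0\le\cos\beta$, we have $\cos(\alpha-\beta)\le m$. So Lemma \ref{L1} gives $\|E\|_1\le n\|Ew\|\le n\sqrt{(1+m)/2}$, and (\ref{curve}) holds again.

By (\ref{curve}), $\rho^4\le(f(m)+o(1))\nu^4$, where $f(m)=(1-m)(1+m)^2/2$. On $[0,1]$ the function $f$ increases to $f(1/3)=16/27$ and then decreases. This gives the upper estimate for $\rho$. If $m\ge1/2$, then $f(m)\le9/16$. If $m\le1/2$, then $c\le(\sqrt3/2+o(1))\nu$. In both cases (\ref{compare}) yields $\tau\le\rho_{\min}\le(\sqrt3/2+o(1))\nu$.

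For the lower estimates, let $m\in[0,1]$ and let $U$ be a symmetric matrix of order $n-1$ with $\|U\|\le1$. For $y=(y_1,z)\in\R\times\R^{n-1}$, define a piezoelectric-type tensor by
\[ \A yy=\Big(\sqrt{1-m^2}\;z^TUz,\ \ \sqrt{2(1+m)}\;y_1Uz\Big). \]
If $\|y\|=1$ and $u=\|z\|^2$, then
\[ \|\A yy\|^2\le(1-m^2)u^2+2(1+m)u(1-u)=1-\big(1-(1+m)u\big)^2\le1. \]
So $\lambda^*\le1$, whereas
\[ R_1^{(1)}=\sqrt{1-m^2}\,\|U\|_1,\qquad R_1^{(3)}=\sqrt{(1+m)/2}\,\|U\|_1. \]
For $m=1/3$ we get $\rho\ge2\cdot3^{-3/4}\|U\|_1$. For $m=1/2$ we get $\tau\ge\min\{r,c\}\ge\frac{\sqrt3}2\|U\|_1$.

It remains to choose $U$ with $\|U\|_1\sim\nu$. In the nonnegative case, take all entries equal to $1/(n-1)$. In the general case, recall that symmetric Hadamard matrices of orders $2$ and $12$ exist \cite{Pa}. Kronecker products give them in every order $2^a12^b$. Since $\log12$ is irrational, the largest such order $d\le n-1$ satisfies $d\sim n$. Divide the matrix of order $d$ by $\sqrt d$ and pad it with zeros. Then $\|U\|=1$ and $\|U\|_1=d^{3/2}$.
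\end{proof}

So the passage from $\rho$ to $\rho_{\min}$ lowers the worst-case constant from $0.8774$ to $0.8660$, and no bound computed from the slice sums can lower it further.

Next we allow a change of coordinates. Tensors in $\R^{p\times q\times q}$ that are symmetric in the last two indices are regarded as piezoelectric-type tensors by padding with zeros. Padding does not affect $\lambda^*$, $\tau$ or $\rho$.

\begin{definition}\label{lift}
A \emph{lifting} of $\A$ of size $p+q$ consists of matrices $P=(u_1,\dots,u_p)\in\R^{n\times p}$ and $Q=(v_1,\dots,v_q)\in\R^{n\times q}$ with $\|P\|,\|Q\|\le1$, and a tensor $\B\in\R^{p\times q\times q}$ with $b_{ijk}=b_{ikj}$, such that
\[ \A=\sum_{i,j,k}b_{ijk}\,u_i\otimes v_j\otimes v_k. \]
For $N\ge2n$, let $\Lambda_N(\A)$ and $T_N(\A)$ be the infima of $\lambda^*(|\B|)$ and of $\tau(\B)$, respectively, over all liftings of size at most $N$.
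\end{definition}

For a lifting we have $x\A yy=(P^Tx)\B(Q^Ty)(Q^Ty)$, so $\lambda^*(\A)\le\lambda^*(\B)$. Every interval for $\B$ is therefore an interval for $\A$. By Remark \ref{R1}, $\Lambda_N$ and $T_N$ are the best that can be obtained in this way from the moduli and from the slice sums. Orthogonal changes of coordinates are liftings of size $2n$, and larger $N$ allows redundant systems of vectors.

The lower bounds need two lemmas, together with the elementary estimate
\begin{equation}\label{count}
\#\{g\in\mathbb Z^l:\ \|g\|_1\le2l\}\le2^l\binom{3l}{l}\le16^l.
\end{equation}

\begin{lem}\label{L2}
For a lifting of $\A$, put $L=\sum_{i,j,k}|b_{ijk}|\,\|u_i\|\|v_j\|\|v_k\|$. Then
\[ L\le n^{3/2}\lambda^*(|\B|),\qquad L\le2n\,\tau(\B). \]
\end{lem}

\begin{proof}
The vectors $x=(\|u_i\|)_i$ and $y=(\|v_j\|)_j$ have entries at most $1$ and norms at most $\sqrt n$. Since $L=x|\B|yy$, the first inequality follows.

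Let $r_i$, $c$ and $\tau$ refer to $\B$, with the slices ordered so that $R_i^{(1)}=r_i$. Put $z=|\B|yy$. As in (\ref{rows}), $0\le z_i\le r_i$ and $\sum_iz_i\le nc$. If $c\le r_1$, then $\tau=c$ and $L=x^Tz\le n\tau$.

Otherwise, let $h\ge1$ be the largest index with $\sigma:=r_1+\dots+r_h\le c$. Then $c\le2\sigma$: either $h=p$ and $c=\sigma$, or $c<\sigma+r_{h+1}$. Also $t_i=r_i$ for $i\le h$. Thus $r_hc\le2r_h\sigma\le2\tau^2$, and
\[ \|z\|^2\le\sum_{i\le h}r_i^2+r_h\sum_{i>h}z_i\le(1+2n)\tau^2. \]
Hence $L\le\sqrt n\,\|z\|\le2n\tau$.
\end{proof}

\begin{lem}[Warren {\cite[Theorem 3]{Wa}}]\label{L3}
Let $f_1,\dots,f_J$ be real polynomials of degree at most $k$ in $d\le J$ variables. Then $(\mathrm{sgn}f_1,\dots,\mathrm{sgn}f_J)$ takes at most $(4ekJ/d)^d$ values in $\{-1,1\}^J$.
\end{lem}

Applying Lemma \ref{L3} to the polynomials $f_i\pm\eta$, with $\eta>0$ small, shows that at most $(8ekJ/d)^d$ values in $\{-1,0,1\}^J$ are taken.

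\begin{thm}\label{T3}
Let $\A$ be a piezoelectric-type tensor whose entries $a_{ijk}$, $j\le k$, are independent and uniform on $[-1,1]$. With probability tending to $1$ as $n\to\infty$, the following statements hold.

{\rm(a)} For every $N$ with $2n\le N<N_0$, and with $\varepsilon=1-N/N_0$,
\[ \frac{\Lambda_N(\A)}{\lambda^*(\A)}\ge\frac{2^{-36/\varepsilon}\,n}{\sqrt{\log(N/n)}},\qquad
\frac{T_N(\A)}{\lambda^*(\A)}\ge\frac{2^{-36/\varepsilon}\,n^{3/2}}{\sqrt{\log(N/n)}}. \]

{\rm(b)} For every $N\ge2n$,
\[ \frac{\Lambda_N(\A)}{\lambda^*(\A)}\ge\frac{\sqrt n}{1200},\qquad
\frac{T_N(\A)}{\lambda^*(\A)}\ge\frac{n}{2400}. \]
\end{thm}

\begin{proof}
Let $D=nN_0\ge n^3/2$ be the number of independent entries. For fixed unit vectors $x,y$, the number $x\A yy$ is a linear form in these entries whose squared coefficients sum to at most $2$. By Hoeffding's inequality it exceeds $5\sqrt n$ with probability at most $e^{-25n/4}$. Take a $\frac16$-net of the unit sphere with at most $13^n$ points. By (\ref{basic}), $\lambda^*$ is at most twice the maximum of $x\A yy$ over $x,y$ in the net. Hence
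\begin{equation}\label{norm}
\lambda^*(\A)\le10\sqrt n
\end{equation}
with probability at least $1-169^ne^{-25n/4}\ge1-e^{-n}$.

By the law of large numbers, $\|\A\|_F^2\ge D/6\ge n^3/12$ with probability tending to $1$. Every lifting satisfies
\[ \|\A\|_F^2=\sum_{i,j,k}b_{ijk}\,u_i\A v_jv_k\le L\lambda^*(\A). \]
With (\ref{norm}) this gives $L\ge n^2\lambda^*(\A)/1200$, and (b) follows from Lemma \ref{L2}.

To prove (a), fix $N$ and put
\[ \theta=N/n,\qquad s=\lceil D/\log\theta\rceil,\qquad K=\lceil2^{29/\varepsilon}\rceil,\qquad d=nN=(1-\varepsilon)D. \]
Call $\A$ \emph{exceptional} if it is nonzero and has a lifting of size at most $N$ with $L\le\sqrt{sD}/K$. We show that this has probability at most $2^{-D}$.

For a piezoelectric-type tensor $\Z$, define $[\Z]\in\{-K,\dots,K-1\}^D$ by taking the integers $\lfloor Kz_{ijk}\rfloor$, $j\le k$, and moving each to the nearest point of $\{-K,\dots,K-1\}$. Then $[\A]$ is uniformly distributed on a set of size $(2K)^D$. We count the possible values of $[\A]$ for exceptional $\A$.

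\emph{Sampling.} Let $\A$ be exceptional. Adding zero columns, we may assume that the lifting has $p+q=N$. Let $\bar u_i,\bar v_j$ be the normalized columns, with zero columns left unchanged. Then $\A/L$ is a convex combination of the tensors
\[ \pm\tfrac12\,\bar u_i\otimes(\bar v_j\otimes\bar v_k+\bar v_k\otimes\bar v_j), \]
each of Frobenius norm at most $1$. Draw $s$ of them independently according to the convex weights, and let $\Z$ be $L/s$ times their sum. The expectation of $\|\A-\Z\|_F^2$ is at most $L^2/s\le D/K^2$. Fix an outcome with $\|\A-\Z\|_F\le\sqrt D/K$. Then
\begin{equation}\label{close}
\big\|[\A]-[\Z]\big\|_1\le\sum_i\sum_{j\le k}\big(K|a_{ijk}-z_{ijk}|+1\big)\le2D.
\end{equation}

\emph{Counting the samples.} Let $\omega$ record $p$ and the multiset of the $s$ signed triples $(\pm,i,j,k)$ that were drawn. Since $2\le\theta\le n$, we have $n^3/(2\theta)\le s\le2D/\log\theta$. In particular $2N^3/s\le4\theta^4$. So the number of possible $\omega$ is at most
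\[ N\binom{2N^3+s-1}{s}\le N\big(e(1+4\theta^4)\big)^s\le2^D\theta^{8s}\le2^{17D}. \]

\emph{Counting the vectors.} For fixed $\omega$, the entries of $\Z$ are fixed polynomials of degree at most $3$ in the $d$ coordinates of the vectors $(L/s)\bar u_i$ and $\bar v_j$. The point $[\Z]$ is determined by the signs of the $(2K-1)D$ polynomials $Kz_{ijk}-h$, where $j\le k$ and $h$ is an integer with $|h|<K$. By the consequence of Lemma \ref{L3} noted above, and since $(eD/d)^d\le e^D$, the number of possible values of $[\Z]$ is at most
\[ (48eKD/d)^d\le(48e)^DK^d\le2^{8D}K^{(1-\varepsilon)D}. \]

By (\ref{close}) and (\ref{count}), each $[\Z]$ accounts for at most $16^D$ values of $[\A]$. So $\A$ is exceptional with probability at most
\[ \frac{2^{17D}\cdot2^{8D}K^{(1-\varepsilon)D}\cdot16^D}{(2K)^D}\le\big(2^{28}K^{-\varepsilon}\big)^D\le2^{-D}. \]

There are fewer than $N_0$ values of $N$, and $N_02^{-D}\to0$. Hence, with probability tending to $1$, for each such $N$ every lifting of size at most $N$ has
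\[ L>\frac{\sqrt{sD}}K\ge\frac{n^3}{2K\sqrt{\log\theta}}. \]
Now (a) follows from Lemma \ref{L2}, (\ref{norm}) and $40K\le2^{36/\varepsilon}$.
\end{proof}

These lower bounds have the right order. To see this for $T_N$ we use a weighted form of Schur's test, with the weights realized by repeating vectors.

\begin{lem}\label{L4}
Suppose that $\A$ has a lifting with $\B\in\R^{p\times q\times q}$ nonnegative and $\lambda^*(\B)\le\beta$, where $\beta>0$. Then $\A$ has a lifting of size at most $4(p+q)$ whose tensor $\B'$ satisfies $\rho(\B')\le\sqrt{32q}\,\beta$.
\end{lem}

\begin{proof}
Put $a=\sqrt p/(4\beta q)$ and $b=1/(4\beta\sqrt p)$, and let $\mathbf1$ denote an all-ones vector. By (\ref{basic}), the map
\[ (x,y)\longmapsto(\mathbf1+a\,\B yy,\ \mathbf1+b\,x\B y) \]
sends the compact convex set $\{x\ge0,\ y\ge0,\ \|x\|\le2\sqrt p,\ \|y\|\le2\sqrt q\}$ into itself. By Brouwer's theorem it has a fixed point. This point satisfies $x,y\ge\mathbf1$, $\B yy\le x/a$ and $x\B y\le y/b$, entrywise.

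Let $m_i=\lfloor x_i^2\rfloor\ge x_i^2/2$ and $n_j=\lfloor y_j^2\rfloor\ge y_j^2/2$. Replace $u_i$ by $m_i$ copies of $u_i/\sqrt{m_i}$, and $v_j$ by $n_j$ copies of $v_j/\sqrt{n_j}$. Give each triple of copies of $(i,j,k)$ the coefficient $b_{ijk}/\sqrt{m_in_jn_k}$. This leaves $PP^T$, $QQ^T$ and $\A$ unchanged, and the new size is at most $\|x\|^2+\|y\|^2\le4(p+q)$. The new slice sums are
\[ \sum_{j,k}b_{ijk}\sqrt{\frac{n_jn_k}{m_i}}\le\frac{\sqrt2}a,\qquad
\sum_{i,j}b_{ijk}\sqrt{\frac{m_in_j}{n_k}}\le\frac{\sqrt2}b. \]
Hence $\rho(\B')^2\le2/(ab)=32q\beta^2$.
\end{proof}

\begin{thm}\label{T4}
Let $\A$ be a nonzero piezoelectric-type tensor of dimension $n\ge2$.

{\rm(a)} If $2n\le N\le n^2$, then
\[ \frac{\Lambda_N(\A)}{\lambda^*(\A)}\le\frac{6n}{\sqrt{\log(N/n)}},\qquad
\frac{T_N(\A)}{\lambda^*(\A)}\le\frac{30n^{3/2}}{\sqrt{\log(N/n)}}. \]

{\rm(b)} If $N\ge N_0+n$, then $\Lambda_N(\A)\le\sqrt n\,\lambda^*(\A)$ and $T_N(\A)\le(n+1)\lambda^*(\A)$.

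The estimates for $T_N$ remain true when $\tau(\B)$ is replaced by $\rho(\B)$ in its definition.
\end{thm}

\begin{proof}
Assume $\lambda^*(\A)=1$.

For (b), take $Q=I$, $P=M/\mu^*$ and $\B yy=\mu^*\mathrm{vec}(yy^T)$, in the notation of Property \ref{P2}. This lifting has size $N_0+n$. The tensor $\B$ is nonnegative, with $\lambda^*(\B)=\mu^*$ and $\rho(\B)^2=(n-1+\sqrt2)(\mu^*)^2$. By (\ref{basic}), $\mu^*\le\sqrt n$. This proves (b).

For (a), put $\theta=N/n$. If $\log\theta<11$, take $P=Q=I$ and use $\lambda^*(|\A|)\le\|\A\|_F\le n$ and $\rho(\A)\le n^{3/2}$. Otherwise let $l=\lfloor(\log\theta-3)/4\rfloor$. Then
\[ 8\cdot16^l\le\theta,\qquad(\log\theta)/11\le l\le n. \]
Partition the range of the first index into $\lceil n/l\rceil\le2n/l$ blocks of size at most $l$.

Fix a block $\Gamma$ of size $h$, and let $f_{jk}=(a_{ijk})_{i\in\Gamma}\in\R^h$. By (\ref{basic}),
\begin{equation}\label{iso}
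\sum_{j,k}f_{jk}f_{jk}^T\preceq nI,\qquad\sum_{j,k}\|f_{jk}\|^2\le nh.
\end{equation}
If $f_{jk}\ne0$, round the coordinates of $f_{jk}/\|f_{jk}\|$ independently to adjacent multiples of $h^{-1/2}$, so that the mean is preserved. Let $\pi_{jk}=\pi_{kj}$ be the distribution of the resulting vector. If $f_{jk}=0$, let $\pi_{jk}$ be the point mass at $0$. Each rounded coordinate has variance at most $1/(4h)$, so
\begin{equation}\label{moments}
\begin{gathered}
\|f_{jk}\|\sum_g\pi_{jk}(g)\,g=f_{jk},\\
\|f_{jk}\|^2\sum_g\pi_{jk}(g)\,gg^T\preceq f_{jk}f_{jk}^T+\frac{\|f_{jk}\|^2}{4h}I.
\end{gathered}
\end{equation}
Every vector $g$ that occurs satisfies $\sqrt h\,g\in\mathbb Z^h$ and $\|\sqrt h\,g\|_1\le2h$. By (\ref{count}), at most $16^l$ vectors occur.

Put $\kappa=\sqrt{5n/4}$ and $w_g=\big(\sum_{j,k}\|f_{jk}\|^2\pi_{jk}(g)\big)^{1/2}$. For each block $\Gamma$ and each $g$ with $w_g>0$, define a column of $P$, supported on $\Gamma$, and a slice of $\B$ by
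\[ u_{(\Gamma,g)}=\frac{w_g}{\kappa}\,g,\qquad
b_{(\Gamma,g)jk}=\frac{\kappa\,\|f_{jk}\|\,\pi_{jk}(g)}{w_g}\ge0. \]
Take $Q=I$. By the first relation in (\ref{moments}), these data represent $\A$. The matrix $PP^T$ is block diagonal. By (\ref{iso}) and (\ref{moments}), each of its blocks satisfies
\[ \kappa^{-2}\sum_gw_g^2\,gg^T\preceq\kappa^{-2}(n+n/4)I=I. \]
So we have a lifting. Its size is at most $n16^l+n\le N/4$.

For a unit vector $y$, the Cauchy--Schwarz inequality gives, within each block,
\[ \sum_g\Big(\sum_{j,k}b_{(\Gamma,g)jk}\,y_jy_k\Big)^2
\le\kappa^2\sum_g\sum_{j,k}\pi_{jk}(g)\,y_j^2y_k^2=\kappa^2. \]
Summing over the blocks, we obtain
\[ \lambda^*(\B)^2\le\frac{2n\kappa^2}{l}\le\frac{27.5\,n^2}{\log\theta}. \]
This proves the estimate for $\Lambda_N$. Lemma \ref{L4} with $q=n$ now gives a lifting of size at most $N$ with $\rho(\B')^2\le880\,n^3/\log\theta$. Since $\tau\le\rho$, the proof is complete.
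\end{proof}

Theorems \ref{T3} and \ref{T4} together give the threshold announced in the introduction.

\begin{corollary}
Fix $\varepsilon\in(0,1)$ and let $n$ be large. The supremum of $\Lambda_N/\lambda^*$ over nonzero $n$-dimensional piezoelectric-type tensors is
\[ \begin{cases}
\Theta_\varepsilon\big(n/\sqrt{\log(N/n)}\big)&\text{if }2n\le N\le(1-\varepsilon)N_0,\\
\Theta(\sqrt n)&\text{if }N\ge N_0+n.
\end{cases} \]
In each of these ranges, the supremum of $T_N/\lambda^*$ is larger by a factor of order $\sqrt n$.
\end{corollary}

\begin{rmk}
The proof of Theorem \ref{T4}(b) shows that the bound $\mu^*$ of \cite{Ch} comes from a lifting. So does the bound $\|F\|$ of \cite{LYL}, where $F=(A_1,\dots,A_n)\in\R^{n\times n^2}$. Indeed, take $P=I$, $Q=(I,F/\|F\|)/\sqrt2$ and $x\B ww=2\|F\|\,z^T(x\otimes y)$ for $w=(y,z)\in\R^n\times\R^{n^2}$. Then $\B\ge0$ and $\lambda^*(\B)=\|F\|$. Theorem \ref{T3}(b) applies to both bounds.
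\end{rmk}

\begin{rmk}
We do not determine the order for $N=(1-o(1))N_0$ with $N<N_0+n$. Theorem \ref{T3}(a) shows that the ratio $\Lambda_N/\lambda^*$ is still $n^{1-o(1)}$ as long as $(1-N/N_0)\log n\to\infty$. Our lower bounds make no claim about methods that use the signs in other ways, such as the relaxation in \cite{YL}.
\end{rmk}

\section{Numerical examples}

In this section we apply Theorem \ref{T1} to crystals and to two tensors that can be treated exactly.

\begin{example}
Table \ref{tab} concerns the eight piezoelectric tensors from \cite{Ch}, with the entries listed in \cite[Section 3]{LL}. Each has $c\le r$, so (\ref{compare}) gives $\tau=\rho_{\min}=c$. On all eight tensors, therefore, no bound computed from the slice sums improves on $\rho_{\min}$. The values for BaNiO$_3$ are recomputed from the entries and are smaller than those in the arXiv version of \cite{LL}.
\end{example}

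\begin{table}[htbp]
\centering
\begin{tabular}{l|r|r|r}\hline
 & $r$ & $\rho$ & $\tau=\rho_{\min}=c$\\\hline
VFeSb & 7.3636 & 7.3636 & 7.3636\\
SiO$_2$ & 0.2931 & 0.2882 & 0.2834\\
Cr$_2$AgBiO$_8$ & 5.6606 & 5.6606 & 5.6606\\
RbTaO$_3$ & 38.4692 & 30.0911 & 23.5377\\
NaBiS$_2$ & 17.8162 & 17.3288 & 16.8548\\
LiBiB$_2$O$_5$ & 18.9777 & 15.2911 & 12.3206\\
KBi$_2$F$_7$ & 25.4418 & 22.6896 & 20.2351\\
BaNiO$_3$ & 41.2592 & 33.7085 & 27.5396\\\hline
\end{tabular}
\caption{The bound $\rho$ and the best bound $\tau$ from slice sums.}\label{tab}
\end{table}

\begin{example}
On individual tensors $\tau$ can be much smaller than $\rho_{\min}$. Let $a_{111}=1$ and $a_{i11}=(n-1)^{-1/2}$ for $i\ge2$, with all other entries zero. Then $\tau=\lambda^*=\sqrt2$, while $\rho_{\min}=(1+\sqrt{n-1})^{1/2}$.
\end{example}

\begin{example}
The losses are already visible for $n=3$. Let $a_{ijk}=\delta_{jk}-\delta_{ij}-\delta_{ik}$. Up to scaling and orthogonal changes of $x$ and $y$, this is the Chebyshev tensor of \cite{AKU}. Here
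\[ \A yy=\|y\|^2\mathbf1-2(\mathbf1^Ty)\,y \]
has norm $\sqrt3$ for every unit vector $y$, so $\lambda^*=\sqrt3$. All six slice sums equal $7$, and hence $\tau=7>4\lambda^*$. Taking $x=y=\mathbf1/\sqrt3$ gives $\lambda^*(|\A|)\ge7/\sqrt3=\frac73\lambda^*$.

On the other hand, the Frobenius norm of a real $3\times3\times3$ tensor is at most $\sqrt7$ times its spectral norm \cite[Corollary 1.6]{AKU}. So every piezoelectric tensor satisfies $\lambda^*(|\A|)\le\|\A\|_F\le\sqrt7\,\lambda^*(\A)$. In dimension three, the worst-case factor of the best bound from the moduli in the given coordinates thus lies between $7/3\approx2.33$ and $\sqrt7\approx2.65$.
\end{example}

\end{document}
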